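# Posterior Average Effects in Incomplete Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior average effects (PAE) estimate an average over unobservables by averaging posterior means. They need a likelihood, so they are undefined in incomplete models, such as games with multiple equilibria. We show that posterior averaging has exactly one extension to these models that reproduces the data, is consistent under correct specification, and obeys the data-processing inequality. The extension is nonlinear and has no tuning parameter. For the usual divergences, its worst-case specification error in a neighborhood of size $\epsilon$ exceeds that of any estimator that is consistent under correct specification by at most $\epsilon$ times the range of the effect. This holds for every model and every $\epsilon$, and it is new even for complete models. The extension is exactly minimax in small $\chi^2$ neighborhoods when outcomes are finite, and minimax up to a factor of two in all $\phi$-divergence neighborhoods. Among finite models, a rule with the three properties exists only for those that are equivalent to incomplete models.

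## 1 Introduction

Many economic models predict a set of outcomes. An entry game may have several equilibria, a survey may report an interval chosen by the respondent, and a measurement error may be known only to be bounded. Such models are called incomplete (Jovanovic, 1989, Tamer, 2003). Researchers often combine them with a parametric distribution of unobservables, and use that distribution to compute average effects. The results then depend on its being correctly specified.

For complete models, Bonhomme and Weidner (2022, BW hereafter) offer a remedy. They use the parametric distribution as a prior and average the posterior means over the sample. The resulting posterior average effect (PAE) has minimum worst-case specification error to first order in small $\phi$-divergence neighborhoods. It is exactly optimal in small $\chi^2$ neighborhoods, and it is optimal up to a factor of two in general. The researcher need not choose a divergence or a neighborhood size.

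In this paper we ask whether such an estimator exists when the model is incomplete. There is then no likelihood, and hence no posterior to average. Completing the model with an arbitrary selection rule gives an estimator that can be inconsistent even when the parametric distribution is right.

The answer is yes, and the estimator is unique. We require three properties of a rule that maps outcome distributions to distributions of unobservables. Its output should be able to generate the data. It should return the parametric distribution whenever that distribution can generate the data. Lastly, it should never increase a $\phi$-divergence. Exactly one rule has these properties, and in a complete model it is posterior averaging.

We then show that this rule has all three kinds of optimality found by BW, against linear and nonlinear competitors alike. Our main result replaces their first-order expansion by an inequality. For an effect with values in $[0,1]$, the worst-case specification error of the PAE in a neighborhood of size $\epsilon$ is at most $\epsilon$ above that of any estimator that is consistent under correct specification. The errors themselves are typically of order $\epsilon^{1/2}$. The proof splits any misspecification into a part that the data reveal, which the PAE removes, and a part that is observationally equivalent to no misspecification at all.

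We also establish the limits of these results. No linear estimator has the same guarantees. In finite models, the rule cannot be extended to models with informative restrictions beyond the supports of outcomes. Finally, the sample version of the rule is consistent in total variation without smoothing, including for interval data.

**Related literature and outline.** The distribution that our rule selects is a known object in other fields. That one element of a set of this kind minimizes all divergences at once goes back to Huber and Strassen (1973) in robust testing and Fujishige (1980) in submodular optimization. Chan and Xue (2024) develop this for finite bipartite relations, and Chan (2026) for measurable ones. Lemma 1 below is a version of this fact. We include a proof and claim no novelty for it. In finite networks, balanced loads are monotone in demands (Hajek, 1990), and Crandall and Tartar (1980) relate monotonicity to $L^1$ contraction. Our proof of the data-processing inequality is in that spirit.

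In econometrics, Beresteanu et al. (2011) and Galichon and Henry (2011) characterize identified sets in incomplete models. Kaido and Zhang (2019) use Huber–Strassen theory for testing. The closest paper is Kaido and Molinari (2024), who project the data on the set of model-implied outcome distributions to conduct inference on pseudo-true parameters. The same projection appears here, but our target is the true average effect, and our results concern worst-case error in estimating it. Christensen and Connault (2023) compute bounds on counterfactuals for a given divergence and neighborhood size, whereas we seek one estimator for all of them.

Section 2 presents an example. Section 3 contains the main results, and Section 4 the complements. Section 5 concludes. Proofs are in the appendix.

## 2 Motivating example: an entry game

Two firms decide whether to enter a market. Firm $j$ earns $U_j-\Delta Y_{3-j}$ if it enters ($Y_j=1$) and zero otherwise, where $\Delta>0$ is known. The outcome is a pure-strategy Nash equilibrium. Up to boundaries, there are four regions $A_{00},A_{11},A_{10},A_{01}$ of values of $U$ where the equilibrium is unique. In a fifth region, $M=[0,\Delta]^2$, both $10$ and $01$ are equilibria. Suppose that the reference distribution gives probability $.2$ to each region, and that we wish to estimate the true probabilities.

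A first idea is to apply BW's formula as it stands, and condition the reference distribution on the set of $U$'s for which the observed outcome is an equilibrium. This is the updating rule of Wagner (1992). Under correct specification it gives probability $.3$ to $M$, whatever the selection of equilibria. It is therefore inconsistent.

A second idea is to assume that a fair coin selects the equilibrium in $M$. If the reference distribution is correct but firm 1 is always selected, this gives probability $.4\times 2/3$ to $A_{10}$. It is also inconsistent.

A third idea is to condition only on the number of entrants, which the model predicts uniquely (Bresnahan and Reiss, 1990). This is consistent under correct specification. However, suppose that the outcomes $00,11,10,01$ have frequencies $.2,\ .2,\ .54,\ .06$. The estimator then gives probability $.2$ to $A_{01}$, although the data show that this probability is at most $.06$.

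The estimator we study chooses the conditioning from the data. Let $s$ be the share of firm 1 among monopolies. The reference distribution can produce any $s$ in $[1/3,2/3]$. In that range, the estimator conditions on the number of entrants. If $s>2/3$, it attributes $M$ to the outcome $10$ and applies Bayes' rule. If $s<1/3$, it attributes $M$ to $01$. These are the three regimes of the profiled likelihood of Kaido and Molinari (2024). With the frequencies above, the estimates for $A_{10}$, $M$ and $A_{01}$ are $.27$, $.27$ and $.06$.

## 3 Framework and main results

### 3.1 Incomplete models and PAE

The model is
$$Y\in G(U),$$
where $Y$ is observed and $U$ is not. They take values in Polish spaces $\mathcal Y$ and $\mathcal U$. The sets $G(u)$ are nonempty and closed, and $\{u:G(u)\cap O\neq\emptyset\}$ is Borel for each open $O$. We write $\mathcal U(y)=\{u:y\in G(u)\}$. The model is complete if every $G(u)$ is a singleton.

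The target is $\mathbb E_F[\delta(U)]$, where $F$ is the true distribution of $U$. The function $\delta$ is Borel and bounded, and we normalize it so that $0\le\delta\le1$. The researcher has a reference distribution $F_*$, with expectation $\mathbb E_*$. As in BW, finite-dimensional parameters are held at their probability limits, and $F$ has a density with respect to $F_*$. Covariates are handled by including them in both $U$ and $Y$, with their true marginal distribution under $F_*$.

We say that a finite measure $F$ on $\mathcal U$ *generates* a finite measure $P$ on $\mathcal Y$ if they are the marginals of a measure concentrated on the graph of $G$. No restriction is placed on how outcomes are selected. Let
$$\mathcal I(P)=\{F\ll F_*: F\text{ generates }P\}.$$
Let $\mathcal P$ be the set of probability distributions $P$ such that $\mathcal I(P)\ne\emptyset$, and let $\mathcal P_*$ be the set of those that $F_*$ generates.

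A $\phi$-divergence is $d(P,Q)=\int\phi(dP/dQ)\,dQ$, where $\phi$ is convex and finite on $(0,\infty)$, $\phi(1)=0$, and $\phi(0)=\phi(0+)$. As usual, the part of $P$ that is singular to $Q$ contributes its mass times $\lim_{r\to\infty}\phi(r)/r$.

We start from the following lemma.

**Lemma 1.** *For each $P\in\mathcal P$ there are a probability measure $\pi(du,dy)=q(du\,|\,y)P(dy)$ on the graph of $G$, with first marginal $\rho F_*$, and a Borel function $\ell:\mathcal Y\to(0,\infty)$, such that:*

*(a) $\rho(u)=\ell(y)$, $\pi$-almost everywhere;*

*(b) $\rho(u)\ge\ell(y)$, $\pi'$-almost everywhere, for every finite measure $\pi'$ on the graph whose marginals are absolutely continuous with respect to $F_*$ and $P$.*

*Whenever (a) and (b) hold, $\rho F_*$ minimizes $d(F,F_*)$ over $\mathcal I(P)$ for every $\phi$-divergence. In particular, $\rho F_*$ is unique.*

In words, each outcome is attributed to those of its possible causes where the density ratio $\rho$ is lowest. We write $\Pi(P)=\rho F_*$. Our first result characterizes $\Pi$ as a map.

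**Theorem 1.** *The map $\Pi$ has the following properties.*

*(A) $\Pi(P)\in\mathcal I(P)$ for all $P\in\mathcal P$.*

*(B) $\Pi(P)=F_*$ for all $P\in\mathcal P_*$.*

*(C) $d(\Pi(P),\Pi(P'))\le d(P,P')$ for all $P,P'\in\mathcal P$ and all $\phi$-divergences.*

*No other map satisfies (A), (B) and (C), even if (C) is required only for the Hellinger divergence. In a complete model, $\Pi(P)=\int F_*(\cdot\,|\,Y=y)\,P(dy)$.*

Property (C) is familiar for a fixed Markov kernel. Here it holds although the kernel $q$ changes with $P$.

We define the *posterior average effect* and its sample version as
$$T^{\rm P}(P)=\mathbb E_{\Pi(P)}[\delta(U)],\qquad \widehat\delta^{\rm P}=T^{\rm P}(P_n),$$
where $P_n$ is the empirical distribution. Section 4.2 gives conditions under which $\widehat\delta^{\rm P}$ is well defined and converges to $T^{\rm P}(P)$.

The proof of Theorem 1 justifies the name. It shows that $q$ is the posterior obtained from the prior $F_*$ and a selection rule that brings the reference model as close as possible to $P$, and that
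$$d(\Pi(P),F_*)=\min_{Q\in\mathcal P_*}d(P,Q).\tag{1}$$

### 3.2 Neighborhoods and specification error

We identify an estimator with its probability limit, which may be any function $T:\mathcal P\to\mathbb R$. We call $T$ *linear* if $T(P)=\int\gamma\,dP$ for some $\gamma$. This is the class that BW study. We call $T$ *Fisher consistent* if $T(P)=\mathbb E_*[\delta(U)]$ for all $P\in\mathcal P_*$. This means that it is consistent under correct specification, whatever the selection rule.

Let $\mathcal Q\subset\mathcal P$ collect any maintained restrictions on observables, such as moment conditions or the distribution of covariates. For $\epsilon\ge0$, define
$$\Gamma_\epsilon=\{(F,P):P\in\mathcal Q,\ F\in\mathcal I(P),\ d(F,F_*)\le\epsilon\},$$
$$b_\epsilon(T)=\sup_{(F,P)\in\Gamma_\epsilon}\big|T(P)-\mathbb E_F[\delta(U)]\big|.$$
For complete models and linear estimators, $b_\epsilon$ is BW's worst-case specification error. In Theorems 2 and 3 we assume $\mathcal P_*\subset\mathcal Q$, so that the reference model satisfies the maintained restrictions. This corresponds to BW's condition $\mathbb E_*[\psi]=0$.

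### 3.3 A uniform result under small-$\epsilon$ misspecification

**Assumption 1.** *The function $\phi$ is twice continuously differentiable on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Moreover, $\phi''(r)$ is nonincreasing and $r^2\phi''(r)$ is nondecreasing.*

The conditions at $r=1$ are normalizations. The assumption covers the Pearson $\chi^2$, Kullback–Leibler, Hellinger and reverse Kullback–Leibler divergences, and all Cressie–Read divergences between them.

The next lemma is the key step.

**Lemma 2.** *Let Assumption 1 hold, and let $F\in\mathcal I(P)$ with $d(F,F_*)<\infty$. Then there are $Q\in\mathcal P_*$ and $\widetilde F\in\mathcal I(Q)$ such that*
$$d(\Pi(P),F_*)+d(\widetilde F,F_*)\le d(F,F_*),\tag{2}$$
*and, for every Borel $\delta$ with values in $[0,1]$,*
$$\Big|\big(\mathbb E_F[\delta]-\mathbb E_{\Pi(P)}[\delta]\big)-\big(\mathbb E_{\widetilde F}[\delta]-\mathbb E_*[\delta]\big)\Big|\le d(F,F_*).\tag{3}$$

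The distributions $\widetilde F$ and $F_*$ generate the same data $Q$. At $(\widetilde F,Q)$, every Fisher consistent estimator therefore makes the error $\mathbb E_{\widetilde F}[\delta]-\mathbb E_*[\delta]$. By (3), any error of the PAE equals such an unavoidable error, up to a second-order term. This gives our main result.

**Theorem 2.** *Let Assumption 1 hold and $\mathcal P_*\subset\mathcal Q$. Then, for every Fisher consistent $T$ and every $\epsilon\ge0$,*
$$b_\epsilon(T^{\rm P})\le b_\epsilon(T)+\epsilon.$$
*For any other $T$, the inequality holds when $\epsilon$ is small enough.*

Theorem 1 of BW has a remainder $O(\epsilon)$ whose constant depends on the model, the effect and the competing estimator. Here the remainder depends on none of these. In return, BW allow other smooth divergences and some unbounded effects.

### 3.4 Results under fixed-$\epsilon$ misspecification

For the $\chi^2$ divergence, the remainder can be removed in small neighborhoods. We say that $\delta$ is *decomposable* if $\delta=c+a-a'$, $F_*$-almost everywhere, where:

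- $c$ is revealed by the outcome. That is, there is a bounded Borel $\gamma$ such that, for $F_*$-almost every $u$, $\gamma(y)=c(u)$ for all $y\in G(u)$.
- $a$ and $a'$ are bounded and nonnegative, and $aF_*$ and $a'F_*$ generate a common measure.

Let $\sigma^2=\mathbb E_*[(\delta-c)^2]$ and $\overline\epsilon=\sigma^2/(2\|a+a'\|_\infty^2)$, with $\overline\epsilon=\infty$ if $\sigma=0$.

**Theorem 3.** *Let $\phi(r)=\frac12(r-1)^2$ and $\mathcal P_*\subset\mathcal Q$. If $\delta$ is decomposable, then $b_\epsilon(T^{\rm P})\le\sigma\sqrt{2\epsilon}$ for all $\epsilon$, and*
$$b_\epsilon(T^{\rm P})=\inf_T b_\epsilon(T)=\sigma\sqrt{2\epsilon}\qquad\text{for }\epsilon\le\overline\epsilon.$$
*Every $\delta$ is decomposable if the model is complete or $\mathcal Y$ is finite.*

In a complete model $c=\mathbb E_*[\delta\,|\,Y]$, and $\overline\epsilon$ is the threshold in Theorem 2 of BW. In the entry game, $c$ is the mean of $\delta$ given the number of entrants.

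The next result places no restriction on $\phi$ or $\mathcal Q$. In particular, $\mathcal Q$ may consist of the observed distribution alone, even when that distribution rejects the reference model.

**Theorem 4.** *(i) Whenever $\Gamma_\epsilon$ is nonempty, $b_\epsilon(T^{\rm P})\le2\inf_Tb_\epsilon(T)$.*

*(ii) Let $\phi$ be strictly convex, $\mathcal Q=\{P\}$, and $d(\Pi(P),F_*)<\infty$. Suppose that, for some finite $C$, $b_\epsilon(T)\le C\inf_{T'}b_\epsilon(T')$ whenever $\Gamma_\epsilon$ is nonempty. Then $T(P)=T^{\rm P}(P)$.*

Given Lemma 1, part (i) follows from the triangle inequality argument of BW's Theorem 3.

### 3.5 Discussion

**The role of nonlinearity.** The linear estimator $\int\gamma\,dP$ also attains the value in Theorem 3. However, it can be very poor once $\epsilon$ exceeds $\overline\epsilon$, and $\overline\epsilon$ can be tiny when the model is only slightly incomplete.

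To see this, let $\mathcal U=\{0,\frac12,1\}$ and $\delta(u)=u$. Let $G(0)=\{0\}$, $G(1)=\{1\}$ and $G(\frac12)=\{0,1\}$. Let $F_*$ put mass $\eta$ on $\frac12$ and split the rest equally. Take $\mathcal Q=\mathcal P$ and the $\chi^2$ divergence.

**Proposition 1.** *In this model, let $\eta=\epsilon^{3/4}$ and $\epsilon\to0$. Then*
$$\inf_Tb_\epsilon(T)\sim\tfrac12\epsilon^{3/4},\qquad b_\epsilon(T^{\rm P})\sim\epsilon^{3/4}.$$
*For small $\epsilon$, every Fisher consistent $T$ has $b_\epsilon(T)\ge\epsilon^{3/4}$, and every linear Fisher consistent $T$ has $b_\epsilon(T)\ge\sqrt{\epsilon(1-\eta)/2}$.*

At $\epsilon=0$, the bounds in Theorems 2 and 4(i) force Fisher consistency. Hence no linear estimator that does not depend on $\epsilon$ satisfies either bound in all models, even with a larger universal constant.

**The factor two.** In the same example, every Fisher consistent estimator loses a factor of at least two asymptotically. The constant in Theorem 4 is thus sharp even in arbitrarily small $\chi^2$ neighborhoods. Theorem 2 shows that this loss is, up to $\epsilon$, entirely the cost of being consistent when the reference distribution is correct.

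**Sensitivity to the data.** Property (C) holds for total variation. Contaminating a fraction of the data therefore changes the PAE by at most that fraction, provided the contaminated distribution is in $\mathcal P$. There is no jump when the estimator switches between regimes such as those of Section 2.

## 4 Complements and extensions

### 4.1 How far can posterior averaging be extended?

An incomplete model restricts only the support of $Y$ given $U$. More general models also restrict its probabilities, through a known noise distribution or bounds on selection probabilities. We now ask whether Theorem 1 extends to them.

Let $\mathcal U$ and $\mathcal Y$ be finite. For each $u$, let $K(u)$ be a nonempty compact convex set of distributions on $\mathcal Y$. Define
$$\mathcal I_K(P)=\Big\{F:P=\sum_uF(u)k_u\text{ for some }k_u\in K(u)\Big\},$$
and let $\mathcal P_K$ be the set of $P$ for which $\mathcal I_K(P)$ is nonempty. Let $G(u)$ be the union of the supports of the elements of $K(u)$, and let $\mathcal I(P)$ refer to this $G$.

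**Theorem 5.** *The following statements are equivalent.*

*(i) For every $F_*$ with full support, there is a map on $\mathcal P_K$ that satisfies (A), (B) and (C), with $\mathcal I_K(P)$ in place of $\mathcal I(P)$ and $\{P:F_*\in\mathcal I_K(P)\}$ in place of $\mathcal P_*$.*

*(ii) $\mathcal I_K(P)=\mathcal I(P)$ for all $P\in\mathcal P_K$.*

Thus a finite model admits such a rule for all reference distributions exactly when everything it says about $F$ is already implied by its support restrictions.

### 4.2 Computation and sampling error

When $\mathcal Y$ is finite, $\Pi(P)$ is given by the density decomposition of Fujishige (1980); see also Chan and Xue (2024). Find the largest set $S$ of observed outcomes that maximizes $P(S)/F_*(\mathcal U(S))$, where $\mathcal U(S)=\bigcup_{y\in S}\mathcal U(y)$. Spread the mass $P(S)$ over $\mathcal U(S)$ in proportion to $F_*$. Then delete $S$ and $\mathcal U(S)$, and repeat.

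For general outcomes, we need the sets $\mathcal U(y)$ to have no negligible pieces that matter.

**Assumption 2.** *For every Borel set $A\subset\mathcal U$ there is an $F_*$-null set $N$ such that $F_*(A\cap\mathcal U(y))>0$ whenever $\mathcal U(y)$ meets $A\setminus N$.*

This holds when $\mathcal Y$ is countable: take for $N$ the union of the null sets of the form $A\cap\mathcal U(y)$. It also holds when $F_*$ has a positive density on $\mathcal U=\mathbb R^k$ and each $\mathcal U(y)$ is a union of convex sets with nonempty interiors. In that case, take for $N$ the points of $A$ that are not Lebesgue density points of $A$.

**Theorem 6.** *Let $Y_1,Y_2,\ldots$ be i.i.d. with distribution $P\in\mathcal P$, and let Assumption 2 hold.*

*(i) Almost surely, $P_n\in\mathcal P$ for all $n$, and $\Pi(P_n)\to\Pi(P)$ in total variation.*

*(ii) If $\mathcal Y$ is finite, then $\mathbb E[(\widehat\delta^{\rm P}-T^{\rm P}(P))^2]\le(|\mathcal Y|-1)/(4n)$.*

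*(iii) If $\mathcal U=\mathcal Y=\mathbb R$, $F_*$ has a positive density, and $G(u)=[u-h,u+h]$ with $h>0$, then for all $t>0$,*
$$\Pr\Big(\sup_x\big|\Pi(P_n)(-\infty,x]-\Pi(P)(-\infty,x]\big|>t\Big)\le2e^{-2nt^2}.$$

Part (iii) is a version of BW's fixed-effects model, $Y=\alpha+\varepsilon$, in which nothing is assumed about the error except $|\varepsilon|\le h$. The PAE of the distribution function of $\alpha$ converges to its limit at the parametric rate, with a bound that does not depend on $h$.

## 5 Conclusion

Posterior averaging has a unique extension to incomplete models that keeps its three basic properties, and this extension also keeps its robustness to misspecification. We have held finite-dimensional parameters fixed. As in BW, we have treated exogeneity of covariates as a feature of the reference distribution that may fail. Inference with estimated or partially identified parameters, and estimation with continuous covariates, remain to be developed.

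---

# APPENDIX

We fix a Borel selection $g(u)\in G(u)$, which exists by the Kuratowski–Ryll-Nardzewski theorem. We write $g_\#F$ for the image of $F$ under $g$, so that $F$ generates $g_\#F$. Densities on $\mathcal U$, and integrals with no stated measure, are taken with respect to $F_*$.

For $t>0$, let $H_t(P,Q)=\sup_A[P(A)-tQ(A)]$. After subtracting a supporting line at $1$, any $\phi$ is a nonnegative mixture of the functions $(r-t)_+$ with $t\ge1$ and $(t-r)_+$ with $t\le1$. Their divergences are $H_t$ and $H_t-(1-t)$. Hence, for probability measures,
$$H_t(F,F')\le H_t(P,P')\ \text{ for all }t>0\quad\Longrightarrow\quad d(F,F')\le d(P,P')\ \text{ for all }\phi.\tag{S1}$$
This representation is standard (Liese and Vajda, 2006).

## S1 Proofs of Lemma 1 and Theorem 1

### S1.1 Proof of Lemma 1

*Step 1: a minimizer.* Let $\{y_j\}$ be dense in $\mathcal Y$. The maps $u\mapsto\operatorname{dist}(y_j,G(u))$ are Borel. There is a finer Polish topology on $\mathcal U$, with the same Borel sets, that makes them all continuous (Kechris, 1995, Theorem 13.11). In this topology $(u,y)\mapsto\operatorname{dist}(y,G(u))$ is continuous, so the graph of $G$ is closed.

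Let $\mathcal R$ be the convex set of densities of elements of $\mathcal I(P)$. It is closed in $L^1$. Indeed, if $r_n\to r$ in $L^1$, the associated measures on the graph are tight, and any weak limit point lies on the graph and has marginals $rF_*$ and $P$.

Take $r_0\in\mathcal R$. By the de la Vallée-Poussin theorem, there is a nonnegative, strictly convex, superlinear $C^1$ function $\phi_0$ on $[0,\infty)$ with $\int\phi_0(r_0)<\infty$. The sublevel sets of $\int\phi_0(r)$ in $\mathcal R$ are convex, closed by Fatou's lemma, and uniformly integrable. They are therefore weakly compact, and there is a minimizer $\rho$. Let $\pi=q(du\,|\,y)P(dy)$ be an associated measure on the graph.

*Step 2: properties (a) and (b).* Let $\pi'=q'(du\,|\,y)P'(dy)$ be as in (b). After multiplying $\pi'$ by a positive function of $y$, we may assume $P'\le P$. Let $r'$ be the density of its first marginal, and set
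$$\Lambda(du,du',dy)=q(du\,|\,y)\,q'(du'\,|\,y)\,P'(dy).$$
Suppose that $\Lambda\{\rho(u')<\rho(u)\}>0$. Then for some $s<t$ and $C<\infty$, the set
$$E=\{\rho(u')\le s,\ t\le\rho(u)\le C,\ r'(u')\le C\}$$
has $\Lambda(E)>0$. The $u$-marginal and $u'$-marginal of $\Lambda|_E$ have densities $h$ and $h'$, both bounded by $C$.

For $0<\theta\le1$, subtract from $\pi$ the $(u,y)$-marginal of $\theta\Lambda|_E$, and add its $(u',y)$-marginal. This shows that $\rho-\theta h+\theta h'\in\mathcal R$. The right derivative of $\int\phi_0(\rho-\theta h+\theta h')$ at $\theta=0$ is at most $\Lambda(E)[\phi_0'(s)-\phi_0'(t)]<0$, a contradiction.

Hence $\rho(u)\le\rho(u')$, $\Lambda$-almost everywhere. With $\pi'=\pi$, this shows that $\rho$ is $q(\cdot\,|\,y)$-almost surely equal to a constant $\ell(y)$, for $P$-almost every $y$. The constant is positive and finite, since $0<\rho<\infty$ almost surely under $\rho F_*$. This gives (a), and then (b).

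*Step 3: minimality.* Let (a) and (b) hold, and let $rF_*\in\mathcal I(P)$. For any nondecreasing $\kappa$ that is bounded below,
$$\int\kappa(\rho)\,r\ \ge\ \int\kappa(\ell)\,dP\ =\ \int\kappa(\rho)\,\rho.\tag{S2}$$
Taking $\kappa=\mathbf 1_{(t,\infty)}$ gives
$$\int(r-t)_+\ge\int_{\{\rho>t\}}(r-t)\ge\int(\rho-t)_+.$$
By (S1), $\rho F_*$ minimizes every divergence. The Hellinger divergence is finite and strictly convex in the density, so its minimizer is unique. ∎

### S1.2 Proof of Theorem 1

Properties (A) and (B) follow from Lemma 1.

*Property (C).* Let $(q,\rho,\ell)$ and $(q',\rho',\ell')$ correspond to $P$ and $P'$. Fix $t>0$, and let $W$ be the minimum of the measures $P$ and $tP'$. Then $P-W$ has total mass $H_t(P,P')$.

Apply Lemma 1(b) for $P$ to $q'(du\,|\,y)W(dy)$, and for $P'$ to $q(du\,|\,y)W(dy)$. Almost everywhere under $q(du\,|\,y)q'(du'\,|\,y)W(dy)$, we obtain
$$\rho(u)=\ell(y)\le\rho(u'),\qquad\rho'(u')=\ell'(y)\le\rho'(u).$$
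Let $A=\{\rho>t\rho'\}$. These inequalities show that $u\in A$ implies $u'\in A$. Thus $q(A\,|\,y)\le q'(A\,|\,y)$ for $W$-almost every $y$, and
$$\Pi(P)(A)\le\int q(A\,|\,y)\,dW+H_t(P,P')\le t\,\Pi(P')(A)+H_t(P,P').$$
The set $A$ attains the supremum in $H_t(\Pi(P),\Pi(P'))$. So (C) follows from (S1).

*Uniqueness and equation (1).* The measure $\ell(y)^{-1}\pi(du,dy)$ has first marginal $\mathbf 1\{\rho>0\}F_*$. Therefore $F_*$ generates
$$Q=\ell^{-1}P+g_\#(\mathbf 1\{\rho=0\}F_*).$$
For every $t>0$,
$$H_t(P,Q)\le\int(1-t/\ell)_+\,dP=\int(\rho-t)_+=H_t(\Pi(P),F_*).$$
Hence $d(P,Q)\le d(\Pi(P),F_*)$ for every $\phi$. Together with (B) and (C), this proves (1).

Now let $\Pi'$ satisfy (A), (B), and (C) for the Hellinger divergence $d$. Then
$$d(\Pi'(P),F_*)=d(\Pi'(P),\Pi'(Q))\le d(P,Q)\le d(\Pi(P),F_*).$$
Since $\Pi(P)$ is the unique minimizer over $\mathcal I(P)$, we have $\Pi'(P)=\Pi(P)$.

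*Posterior interpretation.* The second term of $Q$ is singular to $P$, since otherwise Lemma 1(b) would give $\rho\ge\ell>0$ on part of $\{\rho=0\}$. So, under the joint distribution with marginals $F_*$ and $Q$ just constructed, the law of $U$ given $Y=y$ is $q(\cdot\,|\,y)$ for $P$-almost every $y$.

In a complete model, the map $P\mapsto\int F_*(\cdot\,|\,Y=y)P(dy)$ satisfies (A) and (B). It satisfies (C) by the usual data-processing inequality. It is therefore equal to $\Pi$. ∎

## S2 Proofs of Lemma 2, Theorems 2 to 4, and Proposition 1

Let $w(l)=\min(1,1/l)$. We first prove a scalar inequality.

**Lemma S1.** *Under Assumption 1, for $r\ge0$ and $0<l\le s$,*
$$\phi\big(r\,w(l)+(1-s)_+\big)\le\phi(r)-r\phi'(l)+s\phi'(s)-\phi(s).\tag{S3}$$
*Moreover, $s|\phi'(s)|\le2+4\phi(s)$ for $s>0$, and $\phi(r)\ge(\sqrt r-1)^2$ for $r\ge1$.*

**Proof.** Define
$$B(r,m)=\phi(r)-r\phi'(m)+m\phi'(m)-\phi(m)=(r-m)^2\int_0^1(1-\tau)\,\phi''\big(m+\tau(r-m)\big)\,d\tau.$$
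Note that $B(r,1)=\phi(r)$. Both $\phi'(m)$ and $m\phi'(m)-\phi(m)$ are nondecreasing in $m$. So the right-hand side of (S3) is at least $B(r,m)$ for every $m\in[l,s]$. There are three cases.

- If $s\le1$, the left-hand side is $B(r+1-s,1)$. This is at most $B(r,s)$, because $\phi''$ is nonincreasing.
- If $l\le1\le s$, the left-hand side is $B(r,1)$.
- If $l\ge1$, the left-hand side is $B(r/l,1)$. This is at most $B(r,l)$, because $l^{-2}\phi''(x/l)\le\phi''(x)$ for all $x>0$.

This proves (S3).

Assumption 1 implies that $\phi''(s)$ lies between $1$ and $s^{-2}$. Hence $s|\phi'(s)|\le2$ for $s\le2$. For $s\ge2$, concavity of $\phi'$ gives $\phi(s)\ge(s-1)\phi'(s)/2\ge s\phi'(s)/4$. Finally, for $r\ge1$ we have $\phi(r)\ge r-1-\log r\ge(\sqrt r-1)^2$. ∎

### S2.1 Proof of Lemma 2

*Construction.* Let $F=rF_*$, and let $(U,Y)$ have marginals $F$ and $P$, with $Y\in G(U)$. Set $L=\ell(Y)$. By Lemma 1(b), $0<L\le\rho(U)$ almost surely. Define $\widetilde F=\widetilde rF_*$ and $Q$ by
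$$\widetilde r(u)=r(u)\,\mathbb E[w(L)\,|\,U=u]+(1-\rho(u))_+,\qquad Q=w(\ell)P+g_\#\big((1-\rho)_+F_*\big).$$
Reweighting the law of $(U,Y)$ by $w(\ell(y))$ shows that $\widetilde F$ generates $Q$. Reweighting $\pi$ in the same way shows that $\min(\rho,1)F_*$ generates $w(\ell)P$. Since $\min(\rho,1)+(1-\rho)_+=1$, it follows that $F_*$ generates $Q$. In particular, $Q$ and $\widetilde F$ are probability measures, and $Q\in\mathcal P_*$.

*Inequality (2).* On $\{\rho>0\}$, Jensen's inequality and (S3) give, almost everywhere,
$$\phi(\widetilde r)\le\phi(r)-r\,\mathbb E[\phi'(L)\,|\,U=u]+\rho\,\phi'(\rho)-\phi(\rho).\tag{S4}$$
At points where $r=0$, this is (S3) with $l=s=\rho$.

On $\{\rho=0\}$ we have $r=0$ and $\widetilde r=1$ almost everywhere. If $\phi(0)=\infty$, this set is null, because $d(F,F_*)<\infty$. Otherwise (S4) holds there with equality, under the convention $0\cdot\phi'(0)=0$.

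By Lemma 1, $\int\phi(\rho)\le\int\phi(r)<\infty$. By Lemma S1, $\rho\,\phi'(\rho)$ is then integrable. By Lemma 1(a),
$$\mathbb E[\phi'(L)]=\int\phi'(\ell)\,dP=\int\rho\,\phi'(\rho).$$
When we integrate (S4), the two middle terms therefore cancel. This gives (2).

*Inequality (3).* Let $D=(r-\rho)-(\widetilde r-1)$, so that $\int D=0$. On $\{\rho\le1\}$ we have $w(L)=1$, and hence $D=0$. On $\{\rho>1\}$ we have $w(L)\ge1/\rho$, and hence
$$D\le r+1-\rho-r/\rho=(r-\rho)(1-1/\rho).$$
This bound is negative when $r<1$. When $r\ge1$, it is at most $(\sqrt r-1)^2\le\phi(r)$, since $\rho+r/\rho\ge2\sqrt r$. Thus $D_+\le\phi(r)$ almost everywhere. For $0\le\delta\le1$, we conclude that
$$\Big|\int\delta D\Big|\le\int D_+\le d(F,F_*).\qquad∎$$

### S2.2 Proof of Theorem 2

Let $(F,P)\in\Gamma_\epsilon$, and take $(\widetilde F,Q)$ from Lemma 2. By (2) and $\mathcal P_*\subset\mathcal Q$, this pair belongs to $\Gamma_\epsilon$. If $T$ is Fisher consistent, then $T(Q)=\mathbb E_*[\delta]$. By (3),
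$$\big|T^{\rm P}(P)-\mathbb E_F[\delta]\big|\le\big|T(Q)-\mathbb E_{\widetilde F}[\delta]\big|+\epsilon\le b_\epsilon(T)+\epsilon.$$

If $T$ is not Fisher consistent, then $b_\epsilon(T)\ge b_0(T)>0$. On the other hand, $b_\epsilon(T^{\rm P})\to0$ as $\epsilon\to0$. Indeed, both $F$ and $\Pi(P)$ are within divergence $\epsilon$ of $F_*$. Since $\phi(r)\ge\frac12(\sqrt r-1)^2$ for all $r$, both are within $O(\sqrt\epsilon)$ of $F_*$ in total variation. ∎

### S2.3 Proof of Theorem 3

Let $e=a-a'$, and let $\|\cdot\|$ be the norm of $L^2(F_*)$.

*Upper bound.* Let $(rF_*,P)\in\Gamma_\epsilon$. By Lemma 1, $\rho\in L^2(F_*)$. By (S2), $\int(\rho-1)(r-\rho)\ge0$. Hence
$$\|r-\rho\|^2\le\|r-1\|^2-\|\rho-1\|^2\le2\epsilon.$$
Since $\int cr=\int\gamma\,dP=\int c\rho$, the error of the PAE is $|\int e(r-\rho)|\le\sigma\sqrt{2\epsilon}$.

*Lower bound.* We may assume $\sigma>0$. Let $W$ be generated by both $aF_*$ and $a'F_*$. Then $\int e=0$ and $\int ce=0$.

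Set $t=\sqrt{2\epsilon}/\sigma$. For $\epsilon\le\overline\epsilon$, the function $m=1-ta-ta'$ is nonnegative. The three densities
$$1+te=m+2ta,\qquad1-te=m+2ta',\qquad1=m+ta+ta'$$
all generate $P=g_\#(mF_*)+2tW$. In particular, $P\in\mathcal P_*\subset\mathcal Q$. The first two densities have divergence $t^2\sigma^2/2=\epsilon$, and their average effects differ by $2t\sigma^2$. Any $T$ thus has error at least $t\sigma^2=\sigma\sqrt{2\epsilon}$ at one of them.

*Decomposability.* In a complete model, take $c=\mathbb E_*[\delta\,|\,Y]$, and let $a$ and $a'$ be the positive and negative parts of $\delta-c$. They have the same conditional mean given $Y$, so they generate the same measure.

Now let $\mathcal Y$ be finite. Call distinct $y,y'$ adjacent if $M_{yy'}=\mathcal U(y)\cap\mathcal U(y')$ has positive $F_*$-measure. For almost every $u$, the set $G(u)$ lies in one connected component $Z(u)$ of this graph. So $c=\mathbb E_*[\delta\,|\,Z]$ is revealed by the outcome.

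Let $e=\delta-c$. The signed measure $g_\#(eF_*)$ has mass zero on each component. It can therefore be written as $\sum\theta_{yy'}(\mathbf 1_y-\mathbf 1_{y'})$, where the sum is over ordered adjacent pairs, $\theta_{yy'}\ge0$, and $\mathbf 1_y$ is the unit mass at $y$. Set
$$h=\sum\theta_{yy'}\frac{\mathbf 1\{u\in M_{yy'}\}}{F_*(M_{yy'})},\qquad a=e_++h,\qquad a'=e_-+h.$$
Then $aF_*$ generates $g_\#(e_+F_*)+\sum\theta_{yy'}\mathbf 1_{y'}$, and $a'F_*$ generates $g_\#(e_-F_*)+\sum\theta_{yy'}\mathbf 1_y$. These two measures are equal. ∎

### S2.4 Proof of Theorem 4

*Part (i).* If $(F,P)\in\Gamma_\epsilon$, then $(\Pi(P),P)\in\Gamma_\epsilon$ by Lemma 1. For any $T$,
$$\big|T^{\rm P}(P)-\mathbb E_F[\delta]\big|\le\big|T(P)-\mathbb E_{\Pi(P)}[\delta]\big|+\big|T(P)-\mathbb E_F[\delta]\big|\le2b_\epsilon(T).$$

*Part (ii).* Take $\epsilon=d(\Pi(P),F_*)$. By strict convexity, $\Gamma_\epsilon=\{(\Pi(P),P)\}$. The infimum is then zero, so $b_\epsilon(T)=0$. ∎

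### S2.5 Proof of Proposition 1

If $d(F,F_*)\le\epsilon$, then $F(\frac12)\le\eta+\sqrt{2\epsilon\eta}=\eta(1+o(1))$. The estimator $T(P)=P(1)$ has error at most $F(\frac12)/2$. So $\inf_Tb_\epsilon(T)\le\frac\eta2(1+o(1))$.

Starting from $F_*$, move mass $x$ from $0$ to $1$. This raises the target by $x$, and the divergence is $2x^2/(1-\eta)$. For $x=\eta$ and small $\epsilon$, the divergence is below $\epsilon$. Both the new distribution and $F_*$ then generate the outcome distribution with $P(1)=F_*(1)+\eta$. Hence $b_\epsilon(T)\ge\eta$ for every Fisher consistent $T$. By Theorem 4,
$$\eta\le b_\epsilon(T^{\rm P})\le2\inf_Tb_\epsilon(T)\le\eta(1+o(1)).$$

A linear Fisher consistent $T$ is affine in $P(1)$ and equals $\frac12$ on an interval, so it is identically $\frac12$. Taking $x=\sqrt{\epsilon(1-\eta)/2}$ gives the last claim. ∎

## S3 Proofs for Section 4

### S3.1 Proof of Theorem 5

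If (ii) holds, the restriction of $\Pi$ to $\mathcal P_K$ gives (i).

Suppose that (i) holds. By convexity, each $K(v)$ contains some $k_v$ with support $G(v)$. Let $\mathcal C_v$ be the cone of nonnegative multiples of elements of $K(v)$. Then $\mathcal C=\sum_v\mathcal C_v$ is the cone generated by $\mathcal P_K$.

Fix $u$ and $P\in\mathcal P_K$. Take full-support references $F_*^m$ that converge to the unit mass at $u$. Then $Q^m=\sum_vF_*^m(v)k_v$ converges to $k_u$. Let $F^m$ be the image of $P$ under the map for $F_*^m$. By compactness, a subsequence of $F^m$ converges to some $F\in\mathcal I_K(P)$.

Properties (B) and (C), with $\phi(r)=(r-t)_+$ and $t\ge1$, give $H_t(F^m,F_*^m)\le H_t(P,Q^m)$. In the limit, $1-F(u)\le H_t(P,k_u)$. For large $t$, the right-hand side equals $1-P(G(u))$. Hence $F(u)\ge P(G(u))$.

Write $P=\sum_vF(v)k'_v$ with $k'_v\in K(v)$. The measure $F(u)k'_u$ is bounded above by the restriction $P|_{G(u)}$, and has at least the same mass. So the two are equal, and
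$$P|_{G(u)}\in\mathcal C_u,\qquad P|_{\mathcal Y\setminus G(u)}\in\mathcal C.\tag{S5}$$
By scaling, (S5) holds for all $P\in\mathcal C$ and all $u$.

Let $Z$ range over the atoms of the algebra generated by the sets $G(u)$. Repeated use of (S5) gives $P|_Z\in\mathcal C$. One more use gives $P(\cdot\,|\,Z)\in K(u)$ whenever $Z\subset G(u)$ and $P(Z)>0$.

Now let $F\in\mathcal I(P)$, so that $P=\sum_uF(u)s_u$ with $s_u$ a distribution on $G(u)$. For $F(u)>0$, set $k''_u=\sum_Zs_u(Z)P(\cdot\,|\,Z)$. By convexity, $k''_u\in K(u)$. Since $\sum_uF(u)k''_u=P$, we have $F\in\mathcal I_K(P)$. The inclusion $\mathcal I_K(P)\subset\mathcal I(P)$ is immediate. ∎

### S3.2 Proof of Theorem 6

*Part (i), approximation.* Assumption 2 with $A=\mathcal U$ gives $F_*(\mathcal U(y))>0$ for $P$-almost every $y$. Let $\mathcal D$ be the set of Borel functions $k(u,y)\ge0$ that vanish off the graph and satisfy $\int k(\cdot,y)=1$ for $P$-almost every $y$. It contains the normalized indicator of $\mathcal U(y)$.

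For $k\in\mathcal D$, let $r_k=\int k(\cdot,y)\,P(dy)$ and $r_{k,n}=n^{-1}\sum_ik(\cdot,Y_i)$. Almost surely $r_{k,n}F_*\in\mathcal I(P_n)$, so $P_n\in\mathcal P$. Also, $r_{k,n}\to r_k$ in $L^1$ almost surely, by the strong law in separable Banach spaces.

We claim that $\rho$ lies in the $L^1$ closure of the convex set $\{r_k:k\in\mathcal D\}$. If not, the Hahn–Banach theorem gives a bounded Borel $v$ and $\eta>0$ such that $\int vr_k>\int v\rho+\eta$ for all $k$.

Let $A_j=\{j\eta\le v<(j+1)\eta\}$, and let $j(y)$ be the smallest $j$ with $F_*(A_j\cap\mathcal U(y))>0$. Let $k(\cdot,y)$ be the normalized indicator of $A_{j(y)}\cap\mathcal U(y)$. By Assumption 2, for $\pi$-almost every $(u,y)$, $u\in A_j$ implies $j(y)\le j$. Hence $\int v\,k(\cdot,y)\le v(u)+\eta$. Integrating with respect to $\pi$ gives a contradiction.

*Part (i), convergence.* Let $\rho_n$ be the density of $\Pi(P_n)$. Let $\phi_1(r)=e^{-r}-e^{-1}$, which is convex and Lipschitz. By Lemma 1, $\int\phi_1(\rho_n)\le\int\phi_1(r_{k,n})$. Using a sequence of $k$'s with $r_k\to\rho$, we obtain, almost surely,
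$$\limsup_n\int\phi_1(\rho_n)\le\int\phi_1(\rho).\tag{S6}$$

Next apply Lemma 1(b) to $F_*(du\,|\,\mathcal U(y))P(dy)$. It shows that, almost surely, $\rho\ge\ell(Y_i)$ holds $F_*$-almost everywhere on $\mathcal U(Y_i)$, for every $i$. Now $\Pi(P_n)$ is an average of $n$ absolutely continuous distributions, the $i$-th of which is concentrated on $\mathcal U(Y_i)$. Since $\phi_1'$ is bounded and increasing, almost surely
$$\int\phi_1'(\rho)\,\rho_n\ \ge\ \frac1n\sum_i\phi_1'(\ell(Y_i))\ \longrightarrow\ \int\phi_1'(\rho)\,\rho.\tag{S7}$$

By (S6) and (S7), the integral of the nonnegative function
$$\phi_1(\rho_n)-\phi_1(\rho)-\phi_1'(\rho)(\rho_n-\rho)=e^{-\rho}\big[e^{-(\rho_n-\rho)}-1+(\rho_n-\rho)\big]$$
tends to zero. So $\rho_n\to\rho$ in $F_*$-measure. Scheffé's lemma gives convergence in $L^1$.

*Part (ii).* Let $\chi^2$ denote the divergence with $\phi(r)=(r-1)^2$. The variance of $\delta$ is at most $1/4$. By the Cauchy–Schwarz inequality and (C),
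$$\big(\widehat\delta^{\rm P}-T^{\rm P}(P)\big)^2\le\tfrac14\chi^2(\Pi(P_n),\Pi(P))\le\tfrac14\chi^2(P_n,P).$$
The expectation of $\chi^2(P_n,P)$ is at most $(|\mathcal Y|-1)/n$.

*Part (iii).* We use the same symbol for a distribution and its distribution function. A distribution $F$ generates $P$ if and only if
$$P(x-h)\le F(x)\le P(x+h)\quad\text{for all }x.\tag{S8}$$
Necessity is clear. Conversely, (S8) implies that the two quantile functions differ by at most $h$, so the quantile coupling lies on the graph.

Let $F=\Pi(P)$, $F'=\Pi(P')$ and $\eta=\sup_x|P(x)-P'(x)|$. Then
$$F_1=\min(F,F'+\eta),\qquad F_2=\max(F',F-\eta)$$
are absolutely continuous distribution functions. They satisfy (S8) for $P$ and $P'$, respectively. Their densities are those of $F$ and $F'$, interchanged on $\{F>F'+\eta\}$. So the sum of the two Hellinger divergences from $F_*$ is unchanged.

By uniqueness of the minimizers, $F_1=F$, which means $F\le F'+\eta$. By symmetry, $\sup_x|F(x)-F'(x)|\le\eta$. Now take $P'=P_n$, and use the inequality $\Pr(\sup_x|P_n(x)-P(x)|>t)\le2e^{-2nt^2}$ of Massart (1990). ∎
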